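\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ftime}{\textup{F-TiME}}
\newcommand{\cs}{\textup{CS}}
\newcommand{\smv}{\textup{SMV}}
\newcommand{\solar}{\textup{SOLAR}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Nbb}{\mathbb{N}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Xbb}{\mathbb{X}}
\newcommand{\Ybb}{\mathbb{Y}}
\newcommand{\1}{\mathbf{1}}

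\title{A Short Proof of the Dichotomy for Universal Regression\\ with Adversarial Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blanchard and Jaillet determined the instance processes under which online regression with adversarial, empirically integrable responses can be universally consistent. The answer is one of two classes, according to whether finite-time mean estimation is possible on the balls of the value space. In each case a single rule learns the whole class. We give a short, self-contained proof for arbitrary separable metric spaces and unbounded losses. The learning rule is one exponentially weighted forecaster over a countable list of experts, each analyzed by counting rounds. It uses no nearest neighbors and no result on noiseless learning. The lower bound comes from sliding a window along one hard sequence. We also show that mean estimation on a ball must be allowed to predict outside the ball, since the dichotomy is false otherwise.
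\end{abstract}

\section{Introduction}

\subsection{Motivation and background}
In online regression, a learner sees an instance $X_t$, predicts a value $\hat Y_t$, and then sees the response $Y_t$. It is \emph{consistent} if its long-run average loss is no larger than that of any fixed measurable function of the instance. When an adversary chooses the responses, some assumption on the instance process $\Xbb=(X_t)_{t\ge1}$ is needed. Independence and stationarity are sufficient, but they are far from necessary.

\subsection{Optimistic universal learning}
Hanneke \cite{Han21} proposed to assume only that learning is possible. One then asks which processes are learnable, and whether a single \emph{optimistically universal} rule learns them all. For adversarial responses, both questions were answered by Blanchard and Jaillet \cite{BJ23}. If every ball of the value space has a property called finite-time mean estimation ($\ftime$), the learnable processes are those with sublinear measurable visits ($\smv$). Otherwise they are those that induce a continuous submeasure ($\cs$). An optimistically universal rule exists in both cases. This dichotomy is the theorem we reprove.

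\subsection{Related works in universal learning}
Both conditions come from \cite{Han21}. That paper shows that $\smv$ is necessary already without noise, and constructs a countable family of functions that is dense under every $\cs$ process. Running Hedge on this family, Hanneke \cite{Han22} learned arbitrary responses under $\cs$ for bounded metric losses. Blanchard \cite{Bla22} proved that $\smv$ is sufficient without noise, using a capped nearest neighbor rule and a reduction to binary labels \cite{BC22}. The proof in \cite{BJ23} extends that analysis to a randomized capped rule, cuts the resulting random tree into clusters, and runs a mean estimator in each cluster. Two layers of aggregation follow, one for the accuracy and one for the size of the responses.

The closest work to our upper bound is by Blanchard, Hanneke and Jaillet \cite{BHJ23a}, on stationary contextual bandits. They discovered that an $\smv$ process satisfies $\cs$ once its duplicates are deleted. Their algorithm uses the dense family on rarely repeated instances and a separate learner at each frequently repeated one, and it adapts the threshold between the two by exploration. They also note that this gives a new technique for full supervision \cite[Section 1.6]{BHJ23a}. The fact about duplicates (Lemma~\ref{lem:dup} below) and the division of the rounds are theirs. To our knowledge, these ideas have not been developed into a proof of the regression dichotomy. With adversarial rewards and bandit feedback, optimistically universal rules in general do not exist \cite{BHJ23b}. For binary labels, Hanneke and Wang \cite{HW24} reduce the agnostic problem to the noiseless one.

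\subsection{Related works in learning with experts}
Besides basic measure theory, we use two textbook facts. The first is the regret bound for Hedge \cite[Theorem 2.2]{CL06}. For any losses $u_{t,i}\in[0,1]$ of $N$ experts and any $\theta>0$, the probability vectors $p_{t,i}\propto\exp(-\theta\sum_{s<t}u_{s,i})$ satisfy, for all $n$,
\begin{equation}\label{eq:hedge}
\sum_{t\le n}\sum_i p_{t,i}u_{t,i}\le\min_i\sum_{t\le n}u_{t,i}+\frac{\ln N}{\theta}+\frac{n\theta}{8}.
\end{equation}
The second is the strong law for martingale differences \cite[Theorem 2.18]{HH80}: if $\sum_t\Ebb Z_t^2/t^2<\infty$, then $\sum_{t\le T}Z_t=o(T)$ almost surely. Every result that we need from the universal learning literature is proved here.

\subsection{Contributions}
The proof is simplified in three places.
\begin{itemize}
\item \emph{Sufficiency.} With full feedback, the threshold on duplicates need not be adapted. We fix it inside each expert, whose regret then follows from a count of three kinds of rounds. A single aggregation step selects the function, the threshold, the accuracy and the truncation level. The nearest neighbor analysis, the reduction to binary labels and the random tree all disappear.
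\item \emph{Necessity.} In \cite{BJ23}, $\ftime$ is shown to be equivalent to a version with a random horizon, by reweighting the horizon, concatenating conditioned copies of a rule, and optional stopping. We instead examine the learner at one uniformly chosen round. The statement needed for this follows by shifting the index of a sum (Lemma~\ref{lem:window}).
\item \emph{Processes.} One application of monotone convergence (Lemma~\ref{lem:hump}) gives both the fact about duplicates and the sets on which the adversary plays.
\end{itemize}
We also settle a point in the statement of the theorem, namely where a mean estimator for a ball may predict (Proposition~\ref{prop:proper}). The other results of \cite{BJ23}, on nearest neighbor rules and on responses that are not empirically integrable, are not treated.

\subsection{Organization of the paper}
Sections~\ref{sec:setup} and~\ref{sec:main} give the definitions and the theorems. Section~\ref{sec:processes} contains three lemmas on instance processes. Section~\ref{sec:rule} constructs the learning rule, and Section~\ref{sec:lower} gives the matching negative results. Section~\ref{sec:open} lists open questions. Complete proofs are in the appendices.

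\section{Formal setup}\label{sec:setup}

\subsection{Instance and value spaces}
The instance space $\Xcal$ and the value space $(\Ycal,\rho)$ are separable metric spaces with their Borel $\sigma$-algebras. We exclude the trivial case in which $\Ycal$ is a single point. The loss is $\ell=\rho^\alpha$ with $\alpha\ge1$, and it may be unbounded. By convexity, for each $0<\epsilon\le1$ there is a constant $c_\epsilon$ such that
\begin{equation}\label{eq:relaxed}
\ell(a,b)\le(1+\epsilon)\,\ell(a,z)+c_\epsilon\,\ell(z,b),\qquad a,b,z\in\Ycal.
\end{equation}
In particular, with $c=2+c_1$,
\begin{equation}\label{eq:quasi}
\ell(a,b)\le c\max\{\ell(a,z),\ell(z,b)\}.
\end{equation}
The triangle inequality in $\Ycal$ is used only through \eqref{eq:relaxed}, so the proof also covers the more general losses of \cite[Remark 2.7]{BJ23}. Fix a point $o\in\Ycal$ and write
\[
|y|=\ell(o,y),\qquad K_r=\{y:|y|\le r\},\qquad
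\pi_r(y)=\begin{cases}y&\text{if }y\in K_r,\\ o&\text{otherwise.}\end{cases}
\]
By \eqref{eq:quasi}, the loss between two points of $K_r$ is at most $cr$, and every ball lies in some $K_r$.

\subsection{Online learning on adversarial responses}
A \emph{learning rule} $f_\cdot$ predicts $\hat Y_t=f_t(\xi_t;\Xbb_{\le t},\Ybb_{<t})$. Here $f_t$ is measurable and $\xi_t$ is a random seed, drawn from a probability space that is part of the rule. An \emph{adversarial} response $Y_t$ may depend on the whole of $\Xbb$, on the adversary's own randomness, and on the earlier seeds. Thus $\xi_t$ is independent of $(\Xbb,\Ybb_{\le t},\xi_{<t})$.

\subsection{Empirically integrable responses}
The responses are \emph{empirically integrable} if, for some $y_0\in\Ycal$ and every $\epsilon>0$, there is almost surely an $M$ with
\[
\limsup_{T\to\infty}\frac1T\sum_{t\le T}\ell(y_0,Y_t)\1\{\ell(y_0,Y_t)\ge M\}\le\epsilon.
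\]
Responses that stay in a ball always have this property.

\subsection{Universal consistency}
For a measurable $f^*:\Xcal\to\Ycal$, let
\[
\Lcal_{(\Xbb,\Ybb)}(f_\cdot,f^*)=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\bigl(\ell(\hat Y_t,Y_t)-\ell(f^*(X_t),Y_t)\bigr).
\]
A rule is \emph{universally consistent under $\Xbb$} if this quantity is almost surely at most $0$, for every measurable $f^*$ and all empirically integrable adversarial responses. The class of processes $\Xbb$ that admit such a rule is denoted $\solar$. A rule is \emph{optimistically universal} if it is universally consistent under every $\Xbb\in\solar$.

\section{Main results}\label{sec:main}

The theorems involve two conditions on the process and one property of a set $K\subset\Ycal$.

\medskip\noindent\textbf{Condition CS:} \emph{Whenever measurable sets satisfy $A_k\downarrow\emptyset$, we have $\Ebb\bigl[\limsup_T\frac1T\sum_{t\le T}\1_{A_k}(X_t)\bigr]\to0$.}

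\medskip\noindent\textbf{Condition SMV:} \emph{For each countable measurable partition of $\Xcal$, the number $V_T$ of cells visited by $X_1,\dots,X_T$ is almost surely $o(T)$.}

\medskip\noindent\textbf{Property F-TiME:} \emph{For each $\eta>0$ there are a horizon $n$ and randomized measurable maps $g_t:K^{t-1}\to\Ycal$, $t\le n$, such that}
\[
\Ebb\sum_{t\le n}\bigl(\ell(g_t(y_{<t}),y_t)-\ell(z,y_t)\bigr)\le\eta n\qquad\text{for all }y_1,\dots,y_n,z\in K.
\]
This property passes to subsets. Hence every ball has it if and only if every $K_r$ has it. The dichotomy \cite[Theorems 3.2 and 3.3]{BJ23} reads as follows.

\begin{theorem}\label{thm:smv}
If every ball of $\Ycal$ satisfies $\ftime$, then $\solar=\smv$, and an optimistically universal rule exists.
\end{theorem}

\begin{theorem}\label{thm:cs}
If some ball of $\Ycal$ fails $\ftime$, then $\solar=\cs$, and an optimistically universal rule exists.
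\end{theorem}

A bounded value space is itself a ball, so we recover \cite[Corollary 3.5]{BJ23}.

\begin{corollary}\label{cor:bounded}
Let $\ell$ be bounded. Then $\solar=\smv$ if $\Ycal$ satisfies $\ftime$, and $\solar=\cs$ if it does not. An optimistically universal rule exists in both cases.
\end{corollary}

In \cite{BJ23}, $\ftime$ is defined for the whole value space and then applied to balls. Our definition lets $g_t$ predict outside $K$. One could instead require predictions in $K$, as the proofs in \cite{BJ23} implicitly do. Call this stronger property \emph{proper} $\ftime$. Theorem~\ref{thm:smv} implies its version with proper $\ftime$, and Corollary~\ref{cor:bounded} is the same under both readings. For Theorem~\ref{thm:cs}, the proper reading gives a false statement.

\begin{proposition}\label{prop:proper}
There is a countable bounded metric space that satisfies $\ftime$ and contains a ball that fails proper $\ftime$. For this value space and $\Xcal=\Nbb$, we have $\solar=\smv\ne\cs$.
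\end{proposition}

If a ball fails proper $\ftime$, it remains true that no rule \emph{confined to that ball} is universally consistent under a process outside $\cs$. This is Corollary~\ref{cor:bounded} applied to the ball.

\section{Instance processes with and without duplicates}\label{sec:processes}

We count visits to a set with and without multiplicity:
\[
\mu_T(A)=\frac1T\,|\{t\le T:X_t\in A\}|,\qquad \nu_T(A)=\frac1T\,|A\cap\{X_1,\dots,X_T\}|.
\]
Both are random measures of mass at most one. Let $\lambda$ stand for either $\mu$ or $\nu$, and put $\hat\lambda(A)=\limsup_T\lambda_T(A)$. We call $\lambda$ \emph{continuous} if $\Ebb\hat\lambda(A_k)\to0$ whenever $A_k\downarrow\emptyset$. Condition $\cs$ says that $\mu$ is continuous.

When continuity fails, a fixed amount of mass moves through a sequence of disjoint sets. This is the classical gliding hump argument. A version with high-probability events appears in the lower bound of \cite{BJ23}, but a statement in expectation is enough.

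\begin{lemma}\label{lem:hump}
If $\lambda$ is not continuous, there are $\epsilon>0$, disjoint measurable sets $B_p$, integers $m_p$, and $\Xbb$-measurable random times $T_p$ such that $p\le T_p\le m_p$ and $\Ebb\lambda_{T_p}(B_p)>\epsilon$ for all $p\ge1$.
\end{lemma}

For $\lambda=\nu$, cutting each $B_p$ into small pieces gives a partition with many visited cells. This proves the fact about duplicates.

\begin{lemma}[\cite{BHJ23a}]\label{lem:dup}
If $\Xbb\in\smv$, then $\nu$ is continuous.
\end{lemma}

When continuity holds, a fixed countable family approximates every measurable function. Let $\Acal$ be the algebra generated by a countable base of $\Xcal$, and let $D=\{d_1,d_2,\dots\}$ be dense in $\Ycal$. Let $\Hcal$ be the countable set of functions $\Xcal\to D$ that take finitely many values, each on a set of $\Acal$. For $\lambda=\mu$, the next lemma is essentially \cite[Lemmas 23 and 24]{Han21}.

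\begin{lemma}\label{lem:dense}
If $\lambda$ is continuous, then for every measurable $f:\Xcal\to\Ycal$ and every $\delta>0$,
\[
\inf_{h\in\Hcal}\hat\lambda\bigl(\{x:\ell(h(x),f(x))>\delta\}\bigr)=0\quad(a.s.).
\]
\end{lemma}

\section{An optimistically universal learning rule}\label{sec:rule}

\subsection{Combining countably many experts}
An \emph{expert} is a learning rule $e$ whose predictions all lie in one set $K_r$. We write $\bar\ell(e_t,y)$ for the loss of its prediction at time $t$ against $y$, averaged over its seed with the data held fixed. This is a deterministic function of $(\Xbb_{\le t},\Ybb_{<t},y)$. Bounds on it therefore hold along every realization, however the adversary produced it.

\begin{lemma}\label{lem:combine}
For any countable family of experts there is a learning rule with the following property. For every $\Xbb$ and all empirically integrable adversarial responses, almost surely, every expert $e$ of the family satisfies
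\[
\limsup_{T\to\infty}\frac1T\sum_{t\le T}\bigl(\ell(\hat Y_t,Y_t)-\bar\ell(e_t,Y_t)\bigr)\le0.
\]
\end{lemma}

The rule restarts Hedge on epochs of lengths $1,2,3,\dots$, as in \cite{Han22}. Its updates ignore the rounds in which the response is very large.

\subsection{The experts}
Fix $h\in\Hcal$ and an integer $r\ge1$. As in \cite{BJ23}, we truncate the responses, setting $\tilde Y_t=\pi_{cr}(Y_t)$. Our experts predict in $K_{c^2r}$, where the loss is at most $L=c^3r$.

The \emph{static expert} $(h,r)$ predicts $\pi_{c^2r}(h(X_t))$.

The \emph{hybrid expert} $(h,r)$ is defined when $K_{cr}$ satisfies $\ftime$. Let $n$ and $g$ be the horizon and the rule for $K_{cr}$ with tolerance $1/r$, and let $M=\lceil rLn\rceil$. These depend on $r$ but not on $h$. The expert follows $h$ on the first $M$ visits to each point. It cuts the later visits to that point into consecutive \emph{blocks} of $n$ visits, and runs $g$ anew on each block (Algorithm~\ref{alg:hybrid}).

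\begin{algorithm}[ht]
\caption{The hybrid expert $(h,r)$ at time $t$}\label{alg:hybrid}
Let $s_1<\dots<s_N$ be the times $s<t$ with $X_s=X_t$\;
\eIf{$N<M$}{$a\gets h(X_t)$\;}{
$j\gets(N-M)\bmod n$\;
$a\gets g_{j+1}(\tilde Y_{s_{N-j+1}},\dots,\tilde Y_{s_N})$, computed with a fresh seed\;}
Predict $\pi_{c^2r}(a)$\;
\end{algorithm}

\begin{theorem}\label{thm:upper}
\textup{(i)} The rule of Lemma~\ref{lem:combine}, applied to the static experts, is universally consistent under every $\Xbb\in\cs$.

\textup{(ii)} If every ball satisfies $\ftime$, the rule of Lemma~\ref{lem:combine}, applied to the hybrid experts, is universally consistent under every $\Xbb\in\smv$.
\end{theorem}

\noindent\textbf{Proof sketch.} For (ii), the comparator is constant on a block, so complete blocks have small regret. Incomplete blocks cover at most a fraction $n/M$ of the rounds. The remaining rounds are costly only on the set $A$ where $h$ is far from the comparator, and their frequency there is at most $M\nu_T(A)$. Since $M$ does not depend on $h$, Lemmas~\ref{lem:dup} and~\ref{lem:dense} make this term arbitrarily small. Part (i) is the same argument without blocks.

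\section{Characterization of learnable processes}\label{sec:lower}

\subsection{Negative result outside SMV}
The first lower bound holds for every value space. It follows by labeling the cells of a partition at random.

\begin{proposition}[\cite{Han21}]\label{prop:smv}
$\solar\subset\smv$.
\end{proposition}

\subsection{Negative result outside CS}
Failure of $\ftime$ provides sequences that are hard on average over a fixed horizon. In regression, the number of visits to $B_p$ is random, while the comparator must be deterministic. We therefore need sequences that are hard at a random position with an arbitrary law.

\begin{lemma}\label{lem:window}
Suppose that $K_r$ fails $\ftime$. Then there is $\eta>0$ such that the following holds for every $m\ge1$. On any probability space, let $J$ be a random index in $\{1,\dots,m\}$, and let $G:K_r^m\to K_{cr}$ be a jointly measurable random map such that $G(y)$ depends on $y$ only through $y_1,\dots,y_{J-1}$. Then there are deterministic $y\in K_r^m$ and $z\in K_r$ with
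\[
\Ebb\bigl[\ell(G(y),y_J)-\ell(z,y_J)\bigr]\ge\eta.
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
If some ball fails $\ftime$, then $\solar\subset\cs$.
\end{theorem}

\noindent\textbf{Proof sketch.} Take the sets $B_p$ and times $T_p$ of Lemma~\ref{lem:hump} for $\lambda=\mu$. A uniformly chosen round up to $T_p$ falls in $B_p$ with probability at least $\epsilon$. Lemma~\ref{lem:window} supplies responses and a comparator value on $B_p$ that give expected regret $\eta$ at such a round. In nearly all other rounds the response can be set equal to the comparator, so the learner recovers nothing.

\medskip
Theorem~\ref{thm:smv} now follows from Theorem~\ref{thm:upper}(ii) and Proposition~\ref{prop:smv}. Theorem~\ref{thm:cs} follows from Theorem~\ref{thm:upper}(i) and Theorem~\ref{thm:lower}. In both lower bounds, $Y_t$ is a bounded deterministic function of $\Xbb_{\le t}$, and the proofs apply unchanged to rules that remember their earlier seeds.

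\section{Open research directions}\label{sec:open}
Like the rule of \cite{BJ23}, the hybrid experts call a mean estimator whose existence is assumed. A geometric description of the spaces satisfying $\ftime$ might make this step explicit. It would also be useful to know for which spaces $\ftime$ on all balls implies proper $\ftime$ on all balls.

\appendix

\section{Inequalities on the loss function}

Let $\tau(r)=\limsup_T\frac1T\sum_{t\le T}|Y_t|\1\{|Y_t|>r\}$.

\begin{lemma}\label{lem:loss}
Let $r>0$ and $y,z\in\Ycal$, and write $\tilde y=\pi_{cr}(y)$ and $\tilde z=\pi_{cr}(z)$.
\begin{enumerate}
\item[(a)] If $y\in K_r$, then $\ell(\tilde z,y)\le\ell(z,y)$.
\item[(b)] If $a\in K_{c^2r}$, then $\ell(a,y)-\ell(z,y)\le\ell(a,\tilde y)-\ell(\tilde z,\tilde y)+2c^3|y|\1\{|y|>r\}$.
\item[(c)] If $\Ybb$ is empirically integrable, then almost surely $\tau(r)\to0$ as $r\to\infty$.
\end{enumerate}
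\end{lemma}

\begin{proof}
(a) If $\tilde z\ne z$, then $cr<|z|\le c\max\{|y|,\ell(y,z)\}$. Hence $\ell(z,y)>r\ge|y|=\ell(\tilde z,y)$.

(b) If $|y|\le r$, then $\tilde y=y$ and (a) applies. If $|y|>r$, then \eqref{eq:quasi} bounds both $\ell(a,y)$ and $\ell(\tilde z,\tilde y)$ by $c^3|y|$.

(c) Let $y_0$ be the point in the definition of empirical integrability. If $|y|>r\ge c|y_0|$, then \eqref{eq:quasi} gives $|y|\le c\,\ell(y_0,y)$. So $|y|\1\{|y|>r\}\le c\,\ell(y_0,y)\1\{\ell(y_0,y)>r/c\}$ for all $r\ge c|y_0|$. Now apply the definition with $\epsilon=1,\frac12,\frac13,\dots$
\end{proof}

\section{Proofs of Section~\ref{sec:processes}}

\subsection{Proof of Lemma~\ref{lem:hump}}
Take $A_k\downarrow\emptyset$ and $\epsilon>0$ with $\Ebb\hat\lambda(A_k)>\epsilon$ for all $k$. For fixed $k$, as $m\to\infty$,
\[
\max_{k\le T\le m}\lambda_T(A_k\setminus A_m)\ \uparrow\ \sup_{T\ge k}\lambda_T(A_k)\ \ge\ \hat\lambda(A_k).
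\]
By monotone convergence, we can choose $1=m_0<m_1<\cdots$ so that the disjoint sets $B_p=A_{m_{p-1}}\setminus A_{m_p}$ satisfy $\Ebb\max_{m_{p-1}\le T\le m_p}\lambda_T(B_p)>\epsilon$. Let $T_p$ be the first time that attains this maximum. Then $p\le m_{p-1}\le T_p\le m_p$.\qed

\subsection{Proof of Lemma~\ref{lem:dup}}
Suppose that $\nu$ is not continuous, and apply Lemma~\ref{lem:hump}. Choose $\delta_p>0$ so that, with probability at least $1-\epsilon/2$, any two distinct points among $X_1,\dots,X_{m_p}$ are more than $\delta_p$ apart. By separability, $B_p$ splits into countably many measurable sets of diameter at most $\delta_p$. These sets, over all $p$, form a countable partition together with $\Xcal\setminus\bigcup_pB_p$.

On the event above, the distinct points of $B_p$ seen by time $T_p$ lie in distinct cells, so $V_{T_p}/T_p\ge\nu_{T_p}(B_p)$. Hence $\Ebb[V_{T_p}/T_p]\ge\epsilon/2$ for all $p$. But $T_p\ge p$, so under $\smv$ this expectation tends to $0$ by bounded convergence.\qed

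\subsection{Proof of Lemma~\ref{lem:dense}}
The set function $\varphi=\Ebb\hat\lambda$ is monotone and finitely subadditive. So the measurable sets $A$ with $\inf_{U\in\Acal}\varphi(A\triangle U)=0$ form an algebra containing $\Acal$. This algebra is closed under increasing unions, because $A_k\uparrow A$ implies $\varphi(A\setminus A_k)\to0$. It therefore contains every Borel set.

Let $\gamma>0$. The sets $C_i=\{x:\ell(d_i,f(x))\le\delta\}$ cover $\Xcal$, so $\varphi(\Xcal\setminus\bigcup_{i\le n}C_i)\le\gamma$ for some $n$. Choose $U_i\in\Acal$ with $\varphi(C_i\triangle U_i)\le\gamma/n$. Let $h(x)=d_i$ for the least $i\le n$ with $x\in U_i$, and $h(x)=d_1$ if there is none. Then $h\in\Hcal$ and
\[
\{x:\ell(h(x),f(x))>\delta\}\subset\Bigl(\Xcal\setminus\bigcup_{i\le n}C_i\Bigr)\cup\bigcup_{i\le n}(C_i\triangle U_i).
\]
The infimum in the lemma thus has expectation at most $2\gamma$, for every $\gamma>0$.\qed

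\section{Proofs of Section~\ref{sec:rule}}

\subsection{Proof of Lemma~\ref{lem:combine}}
List the experts as $e^1,e^2,\dots$, adding the constant $o$ as $e^1$. Divide time into consecutive epochs, the $k$-th of length $k$. For $t$ in epoch $k$, put $b_t=k^{1/4}$. Call $i$ \emph{active} if $i\le k$ and all possible predictions of $e^i$ lie in $K_{b_t}$. For active $i$, let
\[
u_{t,i}=\bar\ell(e^i_t,Y_t)\,\1\{|Y_t|\le b_t\}\in[0,cb_t].
\]
At time $t$ the rule follows an active expert $i$, run with a fresh seed. It draws $i$ with probability $p_{t,i}\propto\exp\bigl(-\sum_su_{s,i}/(ck^{3/4})\bigr)$, where $s$ ranges over the earlier rounds of the epoch. For a fixed $i$, and all $t$ large enough that $i$ is active,
\[
\ell(\hat Y_t,Y_t)-\bar\ell(e^i_t,Y_t)\le\Bigl(\sum_jp_{t,j}u_{t,j}-u_{t,i}\Bigr)+Z_t+\ell(\hat Y_t,Y_t)\1\{|Y_t|>b_t\},
\]
where $Z_t=\ell(\hat Y_t,Y_t)\1\{|Y_t|\le b_t\}-\sum_jp_{t,j}u_{t,j}$. We bound the sum of each of the three terms by $o(T)$.

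By \eqref{eq:hedge} with $\theta=k^{-1/2}$, the first term sums to at most $ck^{3/4}(1+\ln k)$ over any initial segment of epoch $k$. There are $O(\sqrt T)$ epochs up to time $T$, so the total is at most $O(T^{7/8}\ln T)$.

Since $\xi_t$ is independent of $(\Xbb,\Ybb_{\le t},\xi_{<t})$, the $Z_t$ are martingale differences. They satisfy $|Z_t|\le ct^{1/4}$, so $\sum_{t\le T}Z_t=o(T)$ almost surely.

Since $|\hat Y_t|\le b_t$, the last term is at most $c|Y_t|\1\{|Y_t|>b_t\}$. As $b_t\to\infty$, the limsup of its averages is at most $c\,\tau(r)$ for every $r$. This limsup is $0$ almost surely by Lemma~\ref{lem:loss}(c).\qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Fix a measurable $f^*$ and an integer $r\ge1$, and let $\tilde f=\pi_{cr}\circ f^*$. By \eqref{eq:relaxed}, there is $\delta>0$ such that $\ell(a,y)\le\ell(z,y)+1/r$ whenever $y,z\in K_{cr}$ and $\ell(a,z)\le\delta$. For an expert $e=(h,r)$, put
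\[
A_h=\{x:\ell(h(x),\tilde f(x))>\delta\},\qquad \Delta_t=\bar\ell(e_t,\tilde Y_t)-\ell(\tilde f(X_t),\tilde Y_t)\le L.
\]
By Lemma~\ref{lem:loss}(a) with $cr$ in place of $r$, the expert's final projection $\pi_{c^2r}$ does not increase its loss against $\tilde Y_t$. Hence $\Delta_t\le1/r$ whenever the expert follows $h$ and $X_t\notin A_h$. For the static expert this gives
\begin{equation}\label{eq:static}
\frac1T\sum_{t\le T}\Delta_t\le\frac1r+L\,\mu_T(A_h).
\end{equation}
For the hybrid expert, the rounds $t\le T$ are of three kinds.
\begin{itemize}
\item \emph{The first $M$ visits to a point.} At most $MT\nu_T(A_h)$ of these rounds fall in $A_h$. The others have $\Delta_t\le1/r$.
\item \emph{Rounds in a block completed by time $T$.} On a block at the point $x$, the $\Delta_t$ sum to at most $n/r$, by $\ftime$ with $z=\tilde f(x)$.
\item \emph{Rounds in an incomplete block.} A point has at most one such block, and only if it was visited more than $M$ times. So there are at most $nT/M\le T/(rL)$ of these rounds.
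\end{itemize}
Adding the contributions,
\begin{equation}\label{eq:hybrid}
\frac1T\sum_{t\le T}\Delta_t\le\frac2r+LM\,\nu_T(A_h).
\end{equation}
In case (i), $\mu$ is continuous by assumption. In case (ii), $\nu$ is continuous by Lemma~\ref{lem:dup}. Since $L$ and $M$ do not depend on $h$, Lemma~\ref{lem:dense} together with \eqref{eq:static} or \eqref{eq:hybrid} shows that $\inf_h\limsup_T\frac1T\sum_{t\le T}\Delta_t\le2/r$ almost surely. By Lemma~\ref{lem:loss}(b),
\[
\bar\ell(e_t,Y_t)-\ell(f^*(X_t),Y_t)\le\Delta_t+2c^3|Y_t|\1\{|Y_t|>r\}.
\]
Lemma~\ref{lem:combine} now gives $\Lcal_{(\Xbb,\Ybb)}(f_\cdot,f^*)\le2/r+2c^3\tau(r)$ almost surely. Let $r\to\infty$ through the integers and apply Lemma~\ref{lem:loss}(c).\qed

\section{Proofs of Section~\ref{sec:lower}}

\subsection{Proof of Proposition~\ref{prop:smv}}
Let $\Xbb\notin\smv$, and take a partition $(A_k)$ with $\Ebb\limsup_TV_T/T>0$. Fix a rule and two values $a\ne b$. Let $\zeta_k$ be independent and uniform on $\{a,b\}$, independently of $\Xbb$ and the seeds. Set $f_\zeta=\zeta_k$ on $A_k$ and $Y_t=f_\zeta(X_t)$.

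By \eqref{eq:quasi}, every prediction has loss at least $\gamma=\ell(a,b)/c$ against one of $a$ and $b$. Let $W_T$ count the rounds $t\le T$ with $\ell(\hat Y_t,Y_t)\ge\gamma$. Given $\Xbb$, the response at the first visit to a cell is independent of the prediction, so $\Ebb[W_T\mid\Xbb]\ge V_T/2$. The reverse Fatou lemma, applied conditionally on $\Xbb$, gives $\Ebb\limsup_TW_T/T>0$. By Fubini's theorem the same holds for some fixed $\zeta$. Since $f_\zeta$ has zero loss, $\Lcal_{(\Xbb,\Ybb)}(f_\cdot,f_\zeta)>0$ with positive probability.\qed

\subsection{Proof of Lemma~\ref{lem:window}}
Choose $\eta>0$ so that the requirement of $\ftime$ on $K_r$ cannot be met with tolerance $2\eta$. Let $L=c^2r$, which bounds the loss on $K_{cr}$, and take $n\ge2mL/\eta$. Extend any sequence $y_1,\dots,y_n$ to all integer indices by the value $o$, and define
\[
g_t(y_{<t})=G(y_{t-J+1},\dots,y_{t-J+m}).
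\]
The right side depends on the sequence only through $y_{t-J+1},\dots,y_{t-1}$, so $g$ is a randomized online rule. By the choice of $\eta$, there are $y_1,\dots,y_n,z\in K_r$ on which its expected regret exceeds $2\eta n$. For this sequence and each integer $s$, put
\[
R(s)=\ell\bigl(G(y_{s+1},\dots,y_{s+m}),y_{s+J}\bigr)-\ell(z,y_{s+J})\in[-L,L].
\]
The regret of $g$ is $\sum_{t=1}^nR(t-J)$. This sum differs from $\sum_{s=1}^nR(s)$ in at most $2m$ terms, hence by at most $2mL\le\eta n$. Thus $\sum_{s=1}^n\Ebb R(s)>\eta n$, and $\Ebb R(s)>\eta$ for some $s$. The window $(y_{s+1},\dots,y_{s+m})$ and the value $z$ are as required.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Take $r$ such that $K_r$ fails $\ftime$. Let $\eta$ be given by Lemma~\ref{lem:window}, and let $L=c^2r$. Fix $\Xbb\notin\cs$ and a rule. All responses will lie in $K_r$, so by Lemma~\ref{lem:loss}(a) we may assume that the rule predicts in $K_{cr}$.

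Apply Lemma~\ref{lem:hump} to $\mu$. We have $T_q\ge q$, and $\bigcup_{q'\ge q}B_{q'}\downarrow\emptyset$ as $q\to\infty$. So, after passing to a sufficiently sparse subsequence and setting $m_0=0$, we may assume that the $m_p$ are strictly increasing and that, for all $p\ge1$,
\begin{equation}\label{eq:sparse}
T_p\ge p\,m_{p-1},\qquad \Pbb\Bigl[X_t\in\bigcup_{q>p}B_q\text{ for some }t\le m_p\Bigr]\le\frac1p.
\end{equation}
Call the interval $(m_{p-1},m_p]$ \emph{phase $p$}. We will choose $y^p\in K_r^{m_p}$ and $z_p\in K_r$ by induction on $p$. The comparator $f^*$ equals $z_p$ on $B_p$, and $o$ outside $\bigcup_pB_p$. The responses in phase $p$ are
\[
Y_t=\begin{cases}
y^p_j&\text{if $t$ is the $j$-th visit to $B_p$ in this phase,}\\
z_q&\text{if $X_t\in B_q$ with $q<p$,}\\
o&\text{otherwise.}
\end{cases}
\]

Suppose that the choices for the earlier phases have been made. Given $\Xbb$ and the seeds, draw $S$ uniformly from $\{1,\dots,T_p\}$. Let $\Ecal=\{S>m_{p-1},\,X_S\in B_p\}$. We have $\Pbb[X_S\in B_p]=\Ebb\mu_{T_p}(B_p)>\epsilon$ and $\Pbb[S\le m_{p-1}]\le1/p$, so $\Pbb[\Ecal]\ge\epsilon-1/p$.

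On $\Ecal$, define $J$ so that $S$ is the $J$-th visit to $B_p$ in phase $p$. Then $Y_S=y^p_J$ and $f^*(X_S)=z_p$. The prediction $\hat Y_S$ is a function of $y^p_1,\dots,y^p_{J-1}$ and of $(\Xbb,(\xi_t)_t,S)$, and the law of this triple does not depend on $(y^p,z_p)$. Write $\Delta_t=\ell(\hat Y_t,Y_t)-\ell(f^*(X_t),Y_t)$. Lemma~\ref{lem:window}, applied under $\Pbb[\,\cdot\mid\Ecal]$ with $G(y^p)=\hat Y_S$, gives $y^p$ and $z_p$ such that
\[
\Ebb[\Delta_S\1_\Ecal]\ge\eta\,\Pbb[\Ecal].
\]
If $\Pbb[\Ecal]=0$, any choice satisfies this inequality. This completes the construction.

We always have $|\Delta_t|\le L$. Outside $\Ecal$ we have $Y_S=f^*(X_S)$, and hence $\Delta_S\ge0$, unless $S\le m_{p-1}$ or $X_S\in\bigcup_{q>p}B_q$. By \eqref{eq:sparse}, these exceptions have total probability at most $2/p$. Therefore
\[
\Ebb\Bigl[\frac1{T_p}\sum_{t\le T_p}\Delta_t\Bigr]=\Ebb\Delta_S\ge\eta\Bigl(\epsilon-\frac1p\Bigr)-\frac{2L}p.
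\]
Since $T_p\to\infty$, the reverse Fatou lemma yields $\Ebb\Lcal_{(\Xbb,\Ybb)}(f_\cdot,f^*)\ge\eta\epsilon>0$. The responses are bounded, hence empirically integrable. So the rule is not universally consistent under $\Xbb$.\qed

\section{Proof of Proposition~\ref{prop:proper}}
This example is not used in the proof of the dichotomy. Let $W$ consist of the pairs $(t,b)\in\Nbb\times\{1,2,3\}$ and, as separate points, the finite words over $\{1,2,3\}$. Enumerate $W$ as $w_6,w_7,\dots$, and let $\Ycal=\{o\}\cup W\cup\{v_6,v_7,\dots\}$. Set
\[
\rho(o,w_k)=\frac32-\frac1k,\qquad\rho(o,v_k)=\frac32+\frac1k,\qquad\rho(v_k,y)=1\quad\text{for }y\notin\{o,v_k\}.
\]
A word is at distance $1$ from $(t,b)$ if its $t$-th letter is $b$. All other pairs of distinct points are at distance $2$. The nonzero distances lie in $[1,2]$, so $\rho$ is a metric. Take $\ell=\rho$.

\emph{A ball fails proper $\ftime$.} The ball of radius $3/2$ about $o$, open or closed, is $\{o\}\cup W$. Let $y_t=(t,b_t)$ with independent uniform letters $b_t$. Every prediction in the ball has expected loss at least $4/3$, while the word $b_1\cdots b_n$ has loss $1$ in each round. So every rule confined to the ball has expected regret at least $n/3$ on some sequence.

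\emph{The whole space satisfies $\ftime$.} For a horizon $n\ge6$, run Hedge on the following experts, of which there are at most $2n$. First take the constants $o,w_6,\dots,w_n$. Then, for each $s\le n$, take the expert that predicts $v_n$ up to time $s$ and $y_s$ afterwards. Let $z$ be a comparator other than these constants. Then $\rho(z,o)\ge3/2-1/n$, so $\rho(v_n,y)\le\rho(z,y)+2/n$ for all $y\ne z$. Let $s$ be the first time with $y_s=z$, or $s=n$ if there is none. The corresponding expert has regret at most $4$ against $z$. By \eqref{eq:hedge}, Hedge has expected regret $O(\sqrt{n\ln n})$, uniformly over sequences and comparators.

Corollary~\ref{cor:bounded} now gives $\solar=\smv$. On $\Xcal=\Nbb$, the process $X_t=\lceil\sqrt t\,\rceil$ satisfies $\smv$, and the sets $A_k=\{k,k+1,\dots\}$ show that it fails $\cs$.\qed

\end{document}
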